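\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\Dcor}{\mathtt{Dcor}}
\newcommand{\Dcov}{\mathtt{Dcov}}
\newcommand{\MD}{\mathtt{MDcor}_n}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Xn}{\mathbf{X}}
\newcommand{\Yn}{\mathbf{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Exact Range of Consistency of the Maximum Distance Correlation in High-Dimensional Independence Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how large the dimensions $p$ and $q$ of two random vectors can be before their maximum distance correlation stops vanishing under independence. For arbitrary non-degenerate marginal distributions with finite means, we give a necessary and sufficient condition on $(n,p,q)$. The condition remains sufficient under any dependence within the vectors. It replaces the range $pq=o(\sqrt n e^n)$ stated by Shen and Dong, which is too large for every such pair of marginals. The widest possible range is $\log(pq)=o(n)$, and it is attained exactly when the product of the two marginal tails decays exponentially. We also find the limit of the statistic at the critical dimensions, for light and for polynomial tails. Finally, for a bounded response we bound the null distribution for every $p$, with a sharp constant and no assumption on the other vector.
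\end{abstract}

\noindent\textbf{Keywords:} unbiased distance correlation, dimension threshold, heavy tails, chi-square test

\section{Introduction}

Let $(x_i,y_i)\in\mathbb R^p\times\mathbb R^q$, $i=1,\ldots,n$, be independent draws of a random pair $(X,Y)$, and consider testing
\begin{align*}
&H_0: F_{XY}=F_XF_Y,\\
&H_A: F_{XY}\ne F_XF_Y.
\end{align*}
Distance correlation \cite{SRB} gives a consistent test when $p$ and $q$ are fixed. For large dimensions and sparse dependence, Shen and Dong \cite{SD} proposed the largest of the $pq$ marginal distance correlations. The consistency of this statistic rests on their Theorem 1, which states that it tends to zero under marginal independence whenever $pq=o(\sqrt n e^n)$. That range is too large. If all coordinates are independent fair coins, $q=1$ and $p=\lceil e^n\rceil$, then with probability tending to one some column of the $X$ sample equals the $Y$ sample, and the statistic equals $1$.

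Other work supplies sufficient conditions. For the biased statistic and a response of fixed dimension, Li, Zhong and Zhu \cite{LZZ} prove uniform consistency when $\log p=o(n^{1/3})$ for sub-Gaussian data, and when $\log p=o(n)$ for bounded data. Ma, Ke and Ren \cite{MKR} handle heavy tails by modifying the statistic. Distributional approximations are available for maxima of rank correlations \cite{DHS} and of degenerate U-statistics \cite{CH}. They assume that the kernel is bounded or has all moments, and that the logarithm of the dimension is at most a small power of $n$. For the largest Pearson correlation, Shao and Zhou \cite{SZ} give necessary and sufficient moment conditions, and Cai and Jiang \cite{CJ} treat exponential dimension for spherical data. We know of no comparable characterization for distance correlation.

In this paper, we give the exact range of consistency for every pair of non-degenerate marginals with finite means, without any regularity of the tails. The range depends on $p$ and $q$ separately. We then identify the limit of the statistic at the edge of this range, and examine the chi-square test of \cite{SD} without assuming independent coordinates. The proofs are collected in the appendix.

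\section{Background}

This section fixes notation and recalls the facts we use. Write $\Xn^s=(x_i^s)_{i\le n}$ and $\Yn^t=(y_i^t)_{i\le n}$ for the columns of the sample. Throughout, $n\ge4$, the dimensions and the law of $(X,Y)$ may depend on $n$, and $\KL$ denotes Kullback--Leibler divergence.

\subsection*{Distance Correlation}
Equip the symmetric $n\times n$ matrices with zero diagonal with the inner product $\ip AB=\sum_{i\ne j}A_{ij}B_{ij}$ and its norm $\|\cdot\|$. With dots denoting summation, the map
\[
(\Pi A)_{ij}=A_{ij}-\frac{A_{i\cdot}+A_{j\cdot}}{n-2}+\frac{A_{\cdot\cdot}}{(n-1)(n-2)},\qquad i\ne j,
\]
is an orthogonal projection that annihilates every matrix $(c_i+c_j)_{i\ne j}$. If $D^s$ and $\tilde D^t$ are the Euclidean distance matrices of $\Xn^s$ and $\Yn^t$, the unbiased statistics of \cite{SR} are
\[
\Dcov_n(\Xn^s,\Yn^t)=\frac{\ip{\Pi D^s}{\Pi\tilde D^t}}{n(n-3)},\qquad
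\Dcor_n(\Xn^s,\Yn^t)=\frac{\ip{\Pi D^s}{\Pi\tilde D^t}}{\|\Pi D^s\|\,\|\Pi\tilde D^t\|},
\]
with $0/0=0$. The maximum distance correlation is $\MD=\max_{s\le p,\,t\le q}\Dcor_n(\Xn^s,\Yn^t)$.

\subsection*{Theoretical Property}
The statistic $\Dcov_n$ is a U-statistic of order four with kernel $\Dcov_4$ \cite{HS}. Under finite first moments its mean is the population quantity $\Dcov$, which is the squared distance covariance of \cite{SRB}. This is nonnegative and vanishes exactly under independence. We write $\Dcor(Q)$ for the corresponding population correlation of a bivariate law $Q$. As in \cite{SD}, $\delta(X,Y)$ counts the pairs $(s,t)$ for which $X^s$ and $Y^t$ are dependent.

\subsection*{Hypothesis Test}
The chi-square test of \cite{SD}, which builds on \cite{SPV}, rejects when
\[
1-\PP(\chi_1^2<z)^{pq}<\alpha,\qquad z=n\,\MD+1.
\]
For fixed $\alpha\in(0,1)$ and $pq\to\infty$, its critical value for $n\,\MD$ is $(2+o(1))\log(pq)$.

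\subsection*{Difference from Feature Screening}
Screening bounds such as \cite{LZZ} control the estimation error of all pairs, including dependent ones, with $q$ fixed. We control independent pairs only, but allow both dimensions to grow. The maximum can then select an atypical column on each side, and this is how the tails enter.

\section{Main Results}

\subsection{Models and the Threshold Function}
Fix non-constant random variables $X^*\sim F$ and $Y^*\sim G$ with finite means. Put
\[
T(u)=\PP(|X^*|>u),\quad S(u)=\PP(|Y^*|>u),\quad \sigma_X^2=\Dcov(X^*,X^*),\quad \sigma_Y^2=\Dcov(Y^*,Y^*).
\]

\begin{definition}
A sequence of laws of $(X,Y)$ is a \emph{dominated model} if $\PP(|X^s|>u)\le T(u)$ and $\PP(|Y^t|>u)\le S(u)$ for all $s,t,u$, and all of $\Dcov(X^s,X^s)$ and $\Dcov(Y^t,Y^t)$ are at least some fixed $\sigma^2>0$. The \emph{product model} is the special case in which all $p+q$ coordinates are independent, with $X^s\sim F$ and $Y^t\sim G$.
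\end{definition}

Finite means imply $uT(u)\to0$ and $uS(u)\to0$. Fix $u_0\ge1$ such that both are at most $1/2$ for $u\ge u_0$. For $n\ge2u_0/\eps$, define
\[
\Lambda_n(\eps)=\sup_{u_0\le u\le\eps n/2}\ \min\Big\{p\,[uT(u)]^{\eps n/u},\ \ q\,[uS(u)]^{\eps n/u},\ \ pq\,[uT(u)S(u)]^{\eps n/u}\Big\}.
\]
To interpret this, note that a group of $k=\eps n/u$ observations of size $u$ carries a fixed share of the sample distance variance. The three terms roughly count the columns of $\Xn$ that contain such a group, the columns of $\Yn$ that do, and the pairs of columns whose groups occupy the same rows. Only $k\ge2$ appears, because $\Pi$ removes the effect of a single extreme observation.

\subsection{Consistency for Testing Marginal Dependence}

\begin{theorem}\label{thm1}
Consider the condition
\begin{equation}\label{C}
\log(pq)=o(n)\qquad\text{and}\qquad\Lambda_n(\eps)\to0\ \text{ for every }\eps\in(0,1).\tag{C}
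\end{equation}
\begin{enumerate}
\item[(a)] If \eqref{C} holds, then $\MD\to0$ in probability in every dominated model with $\delta(X,Y)=0$. More precisely, any such model satisfies, for $0<\eps\le1/4$, $n\ge2u_0/\eps$ and all $p,q$,
\[
\PP\Big(\max_{s,t}|\Dcor_n(\Xn^s,\Yn^t)|>C\eps\Big)\le 2\eps^{-2}\Lambda_n(\eps)+3\Lambda_n(\eps)^2+10pq\,e^{-cn}.
\]
Here $C$ depends only on $(T,S,\sigma)$, and $c>0$ depends also on $\eps$ and $u_0$.
\item[(b)] If \eqref{C} fails, then $\MD$ does not tend to zero in probability in the product model.
\end{enumerate}
\end{theorem}

If some pair $(X^s,Y^t)$ has a fixed dependent law, then $\MD$ stays above a positive constant with probability tending to one, whatever $p$ and $q$ are. Thus \eqref{C} is the exact range in which the statistic is consistent in the sense of \cite{SD}, and independent coordinates are the least favorable case. For common tails the condition is explicit.

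\begin{corollary}\label{cor1}
Suppose $\log(pq)=o(n)$.
\begin{enumerate}
\item[(a)] If $\min(p,q)$ is bounded, then \eqref{C} holds.
\item[(b)] Condition \eqref{C} holds for all such sequences $(p,q)$ if and only if $T(u)S(u)=O(e^{-cu})$ for some $c>0$.
\item[(c)] If $-\log T(u)\asymp u^a$ and $-\log S(u)\asymp u^b$ with $a,b\in(0,1)$, then \eqref{C} holds if and only if
\[
\min\{n^{-a}\log p,\ n^{-b}\log q\}\to0.
\]
\item[(d)] If $T(u)\asymp u^{-a}$ and $S(u)\asymp u^{-b}$ with $a,b>1$, then \eqref{C} holds if and only if
\[
\min\Big\{\frac p{n^{2a-2}},\ \frac q{n^{2b-2}},\ \frac{pq}{n^{2a+2b-2}}\Big\}\to0.
\]
\end{enumerate}
\end{corollary}

With a response of fixed dimension, finite means therefore already give the range $\log p=o(n)$. In general, an exponential tail on one side compensates for any integrable tail on the other. In contrast, for $p=q$ and a common polynomial tail index $a$, the exact range is $p=o(n^{2a-1})$.

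The first half of \eqref{C} constrains every test, while the second comes from the unbounded metric.

\begin{corollary}\label{cor2}
Consider the product model.
\begin{enumerate}
\item[(a)] If $\liminf n^{-1}\log(pq)>0$, there is a fixed dependent law $Q$ with marginals $F$ and $G$ such that giving one uniformly chosen pair $(X^s,Y^t)$ the law $Q$ changes the law of the sample by $o(1)$ in total variation.
\item[(b)] If a Gaussian kernel of fixed bandwidth replaces the Euclidean distance, then $\MD\to0$ in probability if and only if $\log(pq)=o(n)$.
\end{enumerate}
\end{corollary}

\subsection{Limiting Null Distribution}
We next describe the statistic where \eqref{C} begins to fail. For light tails this happens at exponential dimension, and the limit is a positive constant. Write $Q_1,Q_2$ for the marginals of $Q$, and let
\[
\mathcal Q=\{Q:\ \KL(Q_1|F)\le\rho_1,\ \KL(Q_2|G)\le\rho_2,\ \KL(Q|F\times G)\le\rho_1+\rho_2\}.
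\]

\begin{theorem}\label{thm2}
In the product model, let $n^{-1}\log p\to\rho_1<\infty$ and $n^{-1}\log q\to\rho_2<\infty$. Assume that $|X^*|$ and $|Y^*|$ have finite exponential moments of all orders. Assume also that any atoms of $F$ and $G$ have mass less than $e^{-\rho_1}$ and $e^{-\rho_2}$, respectively. Then
\[
\MD\to\Gamma:=\max_{Q\in\mathcal Q}\Dcor(Q)\quad\text{in probability},
\]
and $\Gamma>0$ whenever $\rho_1+\rho_2>0$.
\end{theorem}

For polynomial tails the limit is random, and is created by two rows of the sample.

\begin{theorem}\label{thm3}
In the product model, suppose that for some $a,b>1$ and $c_1,c_2>0$,
\[
\PP(X^*>u)^2+\PP(X^*<-u)^2\sim c_1u^{-2a},\qquad \PP(Y^*>u)^2+\PP(Y^*<-u)^2\sim c_2u^{-2b}.
\]
Let $p/n^{2a-2}\to\infty$, $q/n^{2b-2}\to\infty$ and $pq/n^{2a+2b-2}\to\lambda\in(0,\infty)$. Then $\PP(\MD\le r)\to e^{-J(r)}$ for every $r\in(0,1)$, where
\[
J(r)=\frac{\lambda c_1c_2}{2}\Big(\frac8{\sigma_X^2}\Big)^a\Big(\frac8{\sigma_Y^2}\Big)^b
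\iint_{\substack{v,w>0\\(1+v)(1+w)<r^{-2}}}ab\,v^{a-1}w^{b-1}\,dv\,dw.
\]
\end{theorem}

\subsection{Chi-square-based Tests}
Since $J(0+)=\infty$, the chi-square test has type 1 error tending to $1$ in the setting of Theorem~\ref{thm3}. The validity results of \cite[Theorems 3 and 5]{SD} therefore need further conditions once the dimensions grow.

For a bounded response, no condition on $X$ or on $p$ is needed. Identifying laws with their distribution functions, put
\[
\omega=\sup_{G':\ 0<\KL(G'|G)<\infty}\ \frac{\int(G'(v)-G(v))^2\,dv}{\sigma_Y\,\KL(G'|G)}.
\]
When $G$ has bounded support, $\omega$ is finite by Pinsker's inequality.

\begin{theorem}\label{thm4}
Let every $Y^t$ have the law $G$, of bounded support, and let $\delta(X,Y)=0$. The law of $X$ is arbitrary.
\begin{enumerate}
\item[(a)] For each $\eta>0$ there are $C,c>0$, depending only on $G$ and $\eta$, such that for all $n,p,q$ and $z>0$,
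\[
\PP\big(n\,\MD>2(1+\eta)\omega z\big)\le Cpq\,e^{-z}+Cq\,e^{-cn}.
\]
In particular, if $\omega<1$, $pq\to\infty$ and $\log q=o(n)$, the type 1 error of the chi-square test tends to $0$.
\item[(b)] For each $\omega'<\omega$ there is a sequence of laws with independent coordinates, $q=1$, $p\to\infty$ and $\log p=o(n)$, such that $\PP(n\,\MD>2\omega'\log p)\to1$. In particular, if $\omega>1$, the type 1 error can tend to $1$.
\end{enumerate}
\end{theorem}

Both cases occur. If $G$ is uniform on $[0,1]$, then $\sigma_Y=2/\sqrt{90}$, and $\int(G'-G)^2$ is the squared quadratic Wasserstein distance. This is at most $(2/\pi^2)\KL(G'|G)$, by the sharp logarithmic Sobolev inequality on the circle \cite{W}, the Otto--Villani theorem \cite{OV}, and folding a circle of length $2$ onto the interval. Hence $\omega\le\sqrt{90}/\pi^2<0.97$.

If $G$ is an unbalanced Bernoulli law, the ratio defining $\omega$ tends to $1$ as $G'\to G$, and the divergence has a nonzero cubic term, so $\omega>1$. In either case, dividing $\MD$ by a constant larger than $\omega$ makes the test asymptotically valid when $pq\to\infty$ and $\log q=o(n)$.

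\section{Conclusion}
Under finite means, the maximum distance correlation loses consistency for exactly two reasons: there are exponentially many pairs of columns, or two columns have large observations in the same rows. Condition \eqref{C} excludes both, and a Gaussian kernel removes the second. The exact range for infinite means, and the validity of the unscaled chi-square test at $\omega=1$, are not settled here. We have not studied the average distance correlation.

\begin{thebibliography}{99}\small
\bibitem{SRB} G. Sz\'ekely, M. Rizzo, N. Bakirov, Measuring and testing dependence by correlation of distances, \emph{Ann. Statist.} 35, 2007.
\bibitem{SD} C. Shen, Y. Dong, High-dimensional independence testing via maximum and average distance correlations, arXiv:2001.01095.
\bibitem{LZZ} R. Li, W. Zhong, L. Zhu, Feature screening via distance correlation learning, \emph{J. Amer. Statist. Assoc.} 107, 2012.
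\bibitem{MKR} T. Ma, H. Ke, Z. Ren, Robust distance correlation for variable screening, arXiv:2212.13292.
\bibitem{DHS} M. Drton, F. Han, H. Shi, High-dimensional consistent independence testing with maxima of rank correlations, \emph{Ann. Statist.} 48, 2020.
\bibitem{CH} L. Cai, Q. Hu, Approximation theorems for high-dimensional canonical U-statistics: Gaussian chaos and phase transition, arXiv:2609.20529.
\bibitem{SZ} Q.-M. Shao, W.-X. Zhou, Necessary and sufficient conditions for the asymptotic distributions of coherence of ultra-high dimensional random matrices, \emph{Ann. Probab.} 42, 2014.
\bibitem{CJ} T. Cai, T. Jiang, Phase transition in limiting distributions of coherence of high-dimensional random matrices, \emph{J. Multivariate Anal.} 107, 2012.
\bibitem{SR} G. Sz\'ekely, M. Rizzo, Partial distance correlation with methods for dissimilarities, \emph{Ann. Statist.} 42, 2014.
\bibitem{HS} X. Huo, G. Sz\'ekely, Fast computing for distance covariance, \emph{Technometrics} 58, 2016.
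\bibitem{SPV} C. Shen, S. Panda, J. Vogelstein, The chi-square test of distance correlation, \emph{J. Comput. Graph. Statist.} 31, 2022.
\bibitem{W} F. Weissler, Logarithmic Sobolev inequalities and hypercontractive estimates on the circle, \emph{J. Funct. Anal.} 37, 1980.
\bibitem{OV} F. Otto, C. Villani, Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality, \emph{J. Funct. Anal.} 173, 2000.
\bibitem{H} W. Hoeffding, Probability inequalities for sums of bounded random variables, \emph{J. Amer. Statist. Assoc.} 58, 1963.
\bibitem{WWW} R. Wang, X. Wang, L. Wu, Sanov's theorem in the Wasserstein distance: a necessary and sufficient condition, \emph{Statist. Probab. Lett.} 80, 2010.
\bibitem{AGG} R. Arratia, L. Goldstein, L. Gordon, Two moments suffice for Poisson approximations: the Chen--Stein method, \emph{Ann. Probab.} 17, 1989.
\bibitem{PG} V. de la Pe\~na, E. Gin\'e, \emph{Decoupling: From Dependence to Independence}, Springer, 1999.
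\bibitem{RV} M. Rudelson, R. Vershynin, Hanson--Wright inequality and sub-Gaussian concentration, \emph{Electron. Commun. Probab.} 18, 2013.
\bibitem{SSGF} D. Sejdinovic, B. Sriperumbudur, A. Gretton, K. Fukumizu, Equivalence of distance-based and RKHS-based statistics in hypothesis testing, \emph{Ann. Statist.} 41, 2013.
\bibitem{EM} A. El Gamal, E. van der Meulen, A proof of Marton's coding theorem for the discrete memoryless broadcast channel, \emph{IEEE Trans. Inform. Theory} 27, 1981.
\bibitem{B} B. Bollob\'as, Threshold functions for small subgraphs, \emph{Math. Proc. Cambridge Philos. Soc.} 90, 1981.
\bibitem{BG} S. Bobkov, F. G\"otze, Exponential integrability and transportation cost related to logarithmic Sobolev inequalities, \emph{J. Funct. Anal.} 163, 1999.
\end{thebibliography}

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{A\arabic{section}}
\begin{center}{\large\bf APPENDIX}\end{center}

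\section{Technical Prerequisite}
We use four published results.

\smallskip\noindent\textbf{(P1)} \cite{H}. A U-statistic of order $m$, whose kernel takes values in an interval of length $B$, exceeds its mean by $z>0$ with probability at most $\exp(-2\lfloor n/m\rfloor z^2/B^2)$. The same bound holds for the lower tail.

\smallskip\noindent\textbf{(P2)} \cite{WWW}. Let $P$ be a law on $\mathbb R^d$ with finite exponential moments of all orders. Its empirical measures satisfy the large deviation principle in the Wasserstein metric $W_1$ with rate function $\KL(\cdot|P)$, whose level sets are $W_1$-compact.

\smallskip\noindent\textbf{(P3)} \cite{AGG}. Let $Z=\sum_\iota I_\iota$ be a sum of indicators, each independent of the family of indicators outside its neighborhood. The total variation distance from $Z$ to the Poisson law of mean $\EE Z$ is at most $2(b_1+b_2)$. Here $b_1$ is the sum of $\EE I_\iota\,\EE I_{\iota'}$ over neighboring pairs, including $\iota=\iota'$, and $b_2$ is the sum of $\EE I_\iota I_{\iota'}$ over distinct neighboring pairs.

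\smallskip\noindent\textbf{(P4)} Let $\xi_i$ be independent, centered, bounded vectors in a separable Hilbert space. Let $(\xi_i')$ be an independent copy, and let $e_i,e_i'$ be independent random signs. For $r\ge2$ and a deterministic matrix $A$, decoupling and symmetrization \cite[Chapter 3]{PG} and the Hanson--Wright inequality \cite{RV} give, with a universal $C$,
\[
\Big\|\sum_{i\ne j}A_{ij}\ip{\xi_i}{\xi_j}\Big\|_{L^r}\le C\Big\|\sum_{i\ne j}A_{ij}\ip{\xi_i}{\xi_j'}e_ie_j'\Big\|_{L^r},
\qquad
\Big\|\sum_{i,j}A_{ij}e_ie_j'\Big\|_{L^r}\le C(\sqrt r\|A\|_{\rm F}+r\|A\|_{\rm op}).
\]

\section{Theorem Proofs}

\subsection{Four Lemmas}
Put $\mu=\EE|X^*|+\EE|Y^*|$. When one pair of columns is under discussion, we write its entries as $x_i,y_i$. For $i\ne j$, let
\[
K_{ij}=\tfrac12(|x_i|+|x_j|-|x_i-x_j|)=\min(|x_i|,|x_j|)\,1\{x_ix_j>0\}.
\]
This is the distance-induced kernel of \cite{SSGF}. Define $L$ likewise from the $y_i$. Since $\Pi D^s=-2\Pi K$, the statistic $\Dcor_n$ is the cosine of the angle between $\Pi K$ and $\Pi L$.

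For $M>0$, let $K'=K\wedge M$ entrywise and $K''=K-K'$, and split $L$ in the same way. Then $K'$ is the kernel matrix of the data clipped to $[-M,M]$. The inequality $\min(v,w)^2\le vw$ for $v,w\ge0$ gives
\begin{equation}\label{norm}
\|K\|\le\sum_i|x_i|,\qquad\|K'\|\le\sum_i(|x_i|\wedge M),\qquad\|K''\|\le\sum_i(|x_i|-M)_+,
\end{equation}
and the same bounds hold for principal submatrices. If $A$ is supported on $I\times I$, the formula for $\Pi$ and Cauchy--Schwarz give
\begin{equation}\label{block}
\|A-\Pi A\|^2=\ip A{A-\Pi A}\le\frac2{n-2}\sum_iA_{i\cdot}^2\le\frac{4|I|}n\|A\|^2.
\end{equation}

The first lemma reduces the statistic to the contribution of large observations.

\begin{lemma}\label{red}
In a dominated model there is $C_0\ge1$, depending only on $(T,S,\sigma)$, with the following property. For $0<\gamma\le1/4$ and every sufficiently large $M$, there is $c>0$ such that each independent pair $(X^s,Y^t)$ satisfies, with probability at least $1-10e^{-cn}$,
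\[
R-C_0\gamma\le\Dcor_n\le C_0(R+\gamma),\qquad R:=\frac{\ip{K''}{L''}}{(n+\|K\|)(n+\|L\|)}\ge0.
\]
\end{lemma}

\begin{proof}
Take $M$ with $(1+\mu)(T(M)+S(M))\le\gamma^2/2$. Let $I_X=\{i:|x_i|>M\}$ and $\bar x_i=|x_i|\wedge M$, and define $I_Y,\bar y_i$ likewise. Consider the events
\[
|I_X|\le\gamma^2n,\qquad\sum_i\bar x_i\le(\mu+1)n,\qquad\sum_{i\in I_Y}\bar x_i\le\gamma n,\qquad\|\Pi K\|\ge\sigma n/8,
\]
their counterparts with $x$ and $y$ exchanged, and $\pm\ip{\Pi K'}{\Pi L'}\le\gamma n^2$. Each of these ten events fails with probability at most $e^{-cn}$.

For the first three and the last two, this is (P1). Indeed, independence gives $\EE\bar x_i1\{i\in I_Y\}\le\mu S(M)$, and shows that the clipped data have zero distance covariance. For the fourth event, the kernel of $\Dcov_n(\Xn^s,\Xn^s)$ lies between $0$ and $\sum_{i\ne j\le4}|x_i||x_j|$. It is therefore uniformly integrable over the model, and truncating it at a fixed level leaves a mean of at least $3\sigma^2/4$. By (P1), $\Dcov_n(\Xn^s,\Xn^s)\ge\sigma^2/2$ except with probability $e^{-cn}$, which gives $\|\Pi K\|\ge\sigma n/8$.

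Work on these events, with $C$ depending only on $\mu$ and $\sigma$. By \eqref{norm}, $\|K'\|\le(\mu+1)n$. The matrix $K''$ is supported on $I_X\times I_X$, so \eqref{block} gives $\|K''-\Pi K''\|\le2\gamma\|K''\|$. Hence $\|K''\|\le2\|\Pi K''\|\le2\|\Pi K\|+2\|K'\|$, and
\begin{equation}\label{den}
\|\Pi K\|\le n+\|K\|\le C\|\Pi K\|.
\end{equation}
The same holds for $L$. Applying \eqref{norm} on $I_Y\times I_Y$, we get
\[
|\ip{\Pi K'}{\Pi L''}|\le\ip{K'}{L''}+2\gamma\|K'\|\|L''\|\le\Big(\sum_{i\in I_Y}\bar x_i+2\gamma\|K'\|\Big)\|L\|\le C\gamma n\|L\|.
\]
Symmetrically, $|\ip{\Pi K''}{\Pi L'}|\le C\gamma n\|K\|$. Finally,
\[
|\ip{\Pi K''}{\Pi L''}-\ip{K''}{L''}|=|\ip{K''-\Pi K''}{L''-\Pi L''}|\le4\gamma^2\|K\|\|L\|.
\]
Thus $\ip{\Pi K}{\Pi L}$ differs from $\ip{K''}{L''}$ by at most $C\gamma(n+\|K\|)(n+\|L\|)$. Divide by $\|\Pi K\|\|\Pi L\|$ and use \eqref{den}.
\end{proof}

The second lemma turns bounds at individual scales into a bound for all scales together.

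\begin{lemma}\label{scales}
Let $V_1,\ldots,V_n$ be i.i.d.\ with $\PP(V_1>u)\le H(u)$, and let $\mathcal E$ be a finite set of powers of two. Suppose $\tau=\sum_{u\in\mathcal E}uH(u)$ satisfies $2(e^2\tau+\tau^{1/4})\le\eps$, and $[uH(u)]^{\eps n/u}\le\theta$ for all $u\in\mathcal E$. Then
\[
\PP\Big(\sum_{u\in\mathcal E}u\,\#\{i:V_i>u\}>9\eps n\Big)\le\theta^2.
\]
\end{lemma}

\begin{proof}
We may assume $0<\theta<1$. Put $h=\log(1/\theta)/(4\eps n)$, so that $uH(u)\le e^{-4hu}$ on $\mathcal E$. The variable $\xi=\sum_{u\in\mathcal E}u1\{V_1>u\}$ is at most twice its largest summand. Therefore
\[
\EE e^{h\xi}-1\le\sum_{u\in\mathcal E}(e^{2hu}-1)H(u)\le2h\sum_{u\in\mathcal E}uH(u)e^{2hu}.
\]
In the last sum, the terms with $hu\le1$ total at most $e^2\tau$. Every other term is at most $\tau^{1/4}e^{-hu}$, and these total at most $\tau^{1/4}\sum_{j\ge0}e^{-2^j}\le\tau^{1/4}$. So $\EE e^{h\xi}\le e^{h\eps}$, and Markov's inequality bounds the probability by $e^{-8h\eps n}=\theta^2$.
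\end{proof}

\begin{lemma}\label{cont}
Let $Q_n\to Q$ in $W_1$, where $Q$ has non-degenerate marginals. Then $\Dcor(Q_n)\to\Dcor(Q)$. If $Q_n$ is the empirical measure of $n$ points, their statistic $\Dcor_n$ also tends to $\Dcor(Q)$.
\end{lemma}

\begin{proof}
By \eqref{norm}, clipping at $M$ changes $n^{-2}\ip{\Pi K}{\Pi L}$ by at most
\[
\int(|x|-M)_+\,dQ_n\int|y|\,dQ_n+\int|x|\,dQ_n\int(|y|-M)_+\,dQ_n.
\]
The same bound, multiplied by $12$, holds for the population covariance. To see this, use the kernel $\Dcov_4$, Cauchy--Schwarz, and $\EE\min(V,V')^2\le(\EE V)^2$ for i.i.d.\ $V,V'\ge0$.

Convergence in $W_1$ makes this bound tend to zero as $M\to\infty$, uniformly over the $Q_n$ and $Q$. After clipping, the kernel is bounded and continuous, and its U-statistic differs from its integral against $Q_n^{\otimes4}$ by $O(1/n)$. Weak convergence then gives convergence of the covariance. The two variances are treated in the same way, and their limits are positive.
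\end{proof}

The last lemma adapts the mutual covering argument of information theory \cite{EM}.

\begin{lemma}\label{cover}
Consider the product model, and let $Q$ have finite first moments and non-degenerate marginals. Suppose there is $\eta>0$ such that, along a sequence of values of $n$,
\begin{itemize}
\item $\KL(Q|F\times G)+2\eta\le n^{-1}\log(pq)$;
\item $Q_1=F$ or $\KL(Q_1|F)+2\eta\le n^{-1}\log p$;
\item $Q_2=G$ or $\KL(Q_2|G)+2\eta\le n^{-1}\log q$.
\end{itemize}
Then $\PP(\MD>r)\to1$ along that sequence for every $r<\Dcor(Q)$.
\end{lemma}

\begin{proof}
Let $\ell_{st}$ be the likelihood ratio of $Q^{\otimes n}$ to $(F\times G)^{\otimes n}$ at $(\Xn^s,\Yn^t)$. The marginal likelihood ratios are $\ell_s=\EE(\ell_{st}|\Xn^s)$ and $\ell'_t=\EE(\ell_{st}|\Yn^t)$. Put $\bar p=\max(1,pe^{-\eta n})$, $\bar q=\max(1,qe^{-\eta n})$, and
\[
\tilde\ell_{st}=\ell_{st}\,1\{\ell_{st}\le pq\,e^{-\eta n},\ \ell_s\le\bar p,\ \ell_t'\le\bar q,\ \Dcor_n(\Xn^s,\Yn^t)>r\}.
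\]
The mean of $\tilde\ell_{st}$ is the probability of this event under $Q^{\otimes n}$. It tends to $1$ by the law of large numbers and Lemma~\ref{cont}.

The moment $\EE\tilde\ell_{st}\tilde\ell_{s't'}$ is at most $1$ if $s\ne s'$ and $t\ne t'$. If $s=s'$ and $t\ne t'$, conditioning on $\Xn^s$ bounds it by $\EE\ell_s^21\{\ell_s\le\bar p\}\le\bar p$. It is at most $\bar q$ in the symmetric case, and at most $pq\,e^{-\eta n}$ if both indices agree. Thus $Z=(pq)^{-1}\sum_{s,t}\tilde\ell_{st}$ satisfies $\EE Z\to1$ and $\EE Z^2\le1+3e^{-\eta n}$. Hence $Z\to1$ in $L^2$, and $Z>0$ implies $\MD>r$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm1}(a)}
Take $\gamma=\eps$ and write $\Lambda=\Lambda_n(\eps)$. Let $M\ge u_0$ be a power of two, and let $\mathcal D=\{M,2M,4M,\ldots\}$. Finite means imply $\sum_{u\in\mathcal D}u(T(u)+S(u))\to0$ as $M\to\infty$. Fix $M$ so large that Lemma~\ref{red} applies and this sum meets the requirement on $\tau$ in Lemma~\ref{scales}.

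For a pair of columns, let $N_u=\#\{i:|x_i|\wedge|y_i|>u\}$. With entrywise minimum and maximum,
\[
\ip{K''}{L''}=\ip{K''\wedge L''}{K''\vee L''}\le\|K''\wedge L''\|(\|K\|+\|L\|).
\]
Since $(v-M)_+\le\sum_{u\in\mathcal D}u1\{v>u\}$, the triangle inequality yields
\begin{equation}\label{R}
nR\le\|K''\wedge L''\|\le\sum_{u\in\mathcal D}u\sqrt{N_u(N_u-1)}.
\end{equation}

Partition $\{u\in\mathcal D:u\le\eps n/2\}$ into $\mathcal D_1,\mathcal D_2,\mathcal D_3$, according to which of the three terms defining $\Lambda$ is smallest at $u$. Apply Lemma~\ref{scales} as follows:
\begin{itemize}
\item on $\mathcal D_1$, to each of the $p$ samples $(|x_i^s|)_i$, with $H=T$ and $\theta=\Lambda/p$;
\item on $\mathcal D_2$, to each of the $q$ samples $(|y_i^t|)_i$, with $H=S$ and $\theta=\Lambda/q$;
\item on $\mathcal D_3$, to each of the $pq$ samples $(|x_i^s|\wedge|y_i^t|)_i$, with $H=TS$ and $\theta=\Lambda/(pq)$.
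\end{itemize}
Each of the three exceedance counts is at least $N_u$. So, except with probability $3\Lambda^2/\min(p,q)$, every pair satisfies $\sum_{u\in\mathcal D,\,u\le\eps n/2}uN_u\le27\eps n$. If $N_{\eps n/2}\le1$, the remaining terms of \eqref{R} vanish, and $R\le27\eps$. By Lemma~\ref{red},
\begin{equation}\label{small}
\PP\big(\text{some pair has }N_{\eps n/2}\le1\text{ and }|\Dcor_n|>28C_0\eps\big)\le\frac{3\Lambda^2}{\min(p,q)}+10pq\,e^{-cn}.
\end{equation}
Finally, put $u=\eps n/2$. Union bounds over the columns of $\Xn$, over those of $\Yn$, and over pairs of columns give
\[
\PP(\text{some pair has }N_u\ge2)\le\frac{n^2}2\min\{pT(u)^2,\ qS(u)^2,\ pqT(u)^2S(u)^2\}\le\frac{2\Lambda}{\eps^2}.
\]
This proves the bound with $C=28C_0$. Under \eqref{C} it tends to zero for each $\eps$. \qed

\subsection{Proof of Theorem~\ref{thm1}(b)}
First suppose $\log(pq)\ge cn$ along a subsequence, for some $c>0$. Choose bounded functions $f,g$ such that $f(X^*)$ and $g(Y^*)$ are centered and non-constant. Let
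\begin{equation}\label{tilt}
dQ=(1+\theta f(x)g(y))\,dF(x)\,dG(y).
\end{equation}
For small $\theta>0$, this is a dependent law with marginals $F,G$ and $\KL(Q|F\times G)<c$. Since $\Dcor(Q)>0$, Lemma~\ref{cover} shows that $\MD$ does not tend to zero.

Now suppose $\log(pq)=o(n)$, but $\Lambda_n(\eps)>c_*>0$ along a subsequence, for some $\eps\in(0,1)$. Choose $u=u_n\ge u_0$ such that $k=\eps n/u\ge2$ and, with $z_1=uT(u)$ and $z_2=uS(u)$,
\begin{equation}\label{wit}
\min\{pz_1^k,\ qz_2^k,\ pq(z_1z_2/u)^k\}\ge c_*.
\end{equation}
As $p2^{-k}\ge c_*$, we have $k=o(n)$. Hence $u\to\infty$ and $z_1,z_2\to0$. Below, $n$ is large.

\smallskip\noindent\emph{Step 1: choosing the large values.}
We choose an integer $m\ge2$ with $k/3\le m\le k$, and sets $E_1,E_2\subset\{|x|>u\}$ with probabilities $\pi_1=F(E_1)$ and $\pi_2=G(E_2)$, such that
\begin{equation}\label{three}
\min\{p(u\pi_1/3)^m,\ q(u\pi_2/3)^m,\ pq(u\pi_1\pi_2/3)^m\}\ge c_*/144.
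\end{equation}

If $k<4$, take $m=2$, and let each $E_j$ be the more probable of $(u,\infty)$ and $(-\infty,-u)$. Then $u\pi_j\ge z_j/2$, so \eqref{three} follows from \eqref{wit} and $k\ge2$.

If $k\ge4$, take $m=\lfloor k/2\rfloor$. Since $u/z_1\ge u_0$, we have $T(u/z_1)\le z_1/(2u)=T(u)/2$. The set $\{u<|x|\le u/z_1\}$ is covered by at most $2(1+\log_2(1/z_1))$ intervals $\pm(v,2v]$ with $v\ge u$. One of them, $E_1$, therefore satisfies
\[
u\pi_1\ge\frac{z_1}{4(1+\log_2(1/z_1))}\ge3z_1^2.
\]
Choose $E_2$ in the same way. Then $u\pi_1\pi_2/3\ge3z_1^2z_2^2/u\ge(z_1z_2/u)^2$, and \eqref{three} follows from \eqref{wit} and $2m\le k$.

In both cases,
\begin{equation}\label{m}
\binom nm\ge(n/m)^m\ge u^m,\qquad mu\ge\eps n/3,\qquad n\pi_j\le3mz_j/\eps=o(m).
\end{equation}

\smallskip\noindent\emph{Step 2: two columns share them.}
We use a second moment count of the kind familiar from subgraph thresholds \cite{B}. Let $Z$ count the triples $(s,t,I)$ with $|I|=m$ such that
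\[
x_i^s\in E_1\text{ and }y_i^t\in E_2\ \text{ for all }i\in I,\qquad\sum_{i\notin I}(|x_i^s|+|y_i^t|)\le2\mu n.
\]
By independence and Markov's inequality, $\EE Z\ge\nu/2$, where $\nu=pq\binom nm(\pi_1\pi_2)^m$. For $0\le v\le\max(\pi_1,\pi_2)$, \eqref{m} gives
\[
\sum_{|I'|=m}v^{|I'\setminus I|}=\sum_j\binom mj\binom{n-m}jv^j\le2^me^{nv}\le3^m.
\]
To bound $\EE Z^2$, drop the constraint outside $I$, and classify two triples by the columns they share. For instance, those with $s=s'$ and $t\ne t'$ contribute at most $pq^2\binom nm\pi_1^m3^m\pi_2^{2m}$. Adding the four cases and using \eqref{three} and \eqref{m},
\[
\frac{\EE Z^2}{\nu^2}\le1+\frac{3^m}{p\binom nm\pi_1^m}+\frac{3^m}{q\binom nm\pi_2^m}+\frac{3^m}{\nu}\le1+\frac{432}{c_*}.
\]
Hence $\PP(Z>0)\ge(\EE Z)^2/\EE Z^2$ is bounded away from zero.

\smallskip\noindent\emph{Step 3: these columns are correlated.}
Take a triple counted by $Z$. Let $\kappa_1,\kappa_2>u$ be the smallest off-diagonal entries of $K$ and $L$ on $I\times I$. We claim that $\|K\|\le2m\kappa_1+4\mu n$.

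If $k\ge4$, this follows from \eqref{norm}, since $|x_i|\le2\kappa_1$ on $I$. If $k<4$, clip the larger of the two observations in $I$ at $\max(\kappa_1,2\mu n)$. No other observation exceeds this level in absolute value, so $K$ is unchanged, and \eqref{norm} again proves the claim.

By \eqref{m}, it follows that $n+\|K\|\le C_1m\kappa_1$, where $C_1=2+3(1+4\mu)/\eps$. Likewise $n+\|L\|\le C_1m\kappa_2$. Fix $\gamma$ with $C_0\gamma\le1/(16C_1^2)$, and then fix $M$ as in Lemma~\ref{red}. Once $u\ge2M$,
\[
\ip{K''}{L''}\ge m(m-1)\kappa_1\kappa_2/4\ge m^2\kappa_1\kappa_2/8,
\]
so $R\ge1/(8C_1^2)$. Since $\log(pq)=o(n)$, the conclusion of Lemma~\ref{red} holds for all pairs with probability tending to one. Thus $\PP(\MD\ge1/(16C_1^2))$ is bounded away from zero along the subsequence. \qed

\subsection{Proofs of the Corollaries}
\begin{proof}[Proof of Corollary~\ref{cor1}]
Write $k=\eps n/u\ge2$.

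(a) Splitting at $u=\sqrt n$ gives $[uT(u)]^k\le\max\{2^{-\eps\sqrt n},\sup_{v\ge\sqrt n}vT(v)\}\to0$, uniformly in $u$. The same holds for $S$.

(b) If $T(u)S(u)=O(e^{-cu})$, then $uT(u)S(u)\le e^{-c'u}$ on $[u_0,\infty)$ for some $c'>0$. So $\Lambda_n(\eps)\le pq\,e^{-c'\eps n}\to0$. Otherwise there are $u_j\to\infty$ with $w_j=T(u_j)S(u_j)=e^{-o(u_j)}$. Take $n=\lceil4u_j\rceil$ and $p=q=\lceil w_j^{-3}\rceil$, with $p=q=1$ for other $n$. Then $\log(pq)=o(n)$. At $\eps=1/2$ and $u=u_j$ we have $2\le k\le3$, so all three terms are at least $1$.

(c) For some $c>0$, we have $uT(u)\le e^{-cu^a}$ on $[u_0,\infty)$. Hence $[uT(u)]^k\le e^{-c(\eps n)^a}$, and similarly for $S$. This proves sufficiency. Conversely, suppose $\log p\ge c'n^a$ and $\log q\ge c'n^b$ along a subsequence. For small $\eps$ and $u=\eps n/2$, we then have $pT(u)^2\ge1$ and $qS(u)^2\ge1$ eventually, so $\Lambda_n(\eps)\ge1$.

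(d) Let $(H,d)$ be one of $(T,a)$, $(S,b)$ and $(TS,a+b)$. At $k=2$ we have $[uH(u)]^k\asymp n^{2-2d}$. This is also the order of the supremum over $u$. For $k\le4$ use the bound $[uH(u)]^2$ with $u\asymp n$. For $4\le k\le\sqrt n$ use $[uH(u)]^4$ with $u\ge\eps\sqrt n$. For $k\ge\sqrt n$ use $2^{-k}$. Thus, for each fixed $\eps$, $\Lambda_n(\eps)$ has the order of the displayed minimum.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor2}]
(a) Take $Q$ as in \eqref{tilt}. In the notation of Lemma~\ref{cover}, the likelihood ratio of the modified model is $(pq)^{-1}\sum_{s,t}\ell_{st}$. It has mean $1$ and is at least $Z$, which tends to $1$ in $L^2$. Hence it tends to $1$ in $L^1$.

(b) All the U-statistic kernels are now bounded, so sufficiency follows from (P1) and a union bound. For necessity, the proof of Lemma~\ref{cover} uses only the convergence of the statistic under $Q^{\otimes n}$. For $Q$ as in \eqref{tilt}, the limit is positive because the Gaussian kernel is characteristic \cite{SSGF}.
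\end{proof}

\subsection{Proof of Theorem~\ref{thm2}}
By (P2), $\mathcal Q$ is $W_1$-compact. A point mass at $x$ has divergence $-\log F(\{x\})>\rho_1$ from $F$, and similarly for $G$. So all members of $\mathcal Q$ have non-degenerate marginals, and the maximum $\Gamma$ exists by Lemma~\ref{cont}. If $\rho_1=\rho_2=0$, then $\Gamma=0$, and Theorem~\ref{thm1} and Corollary~\ref{cor1}(b) apply. Assume $\rho_1+\rho_2>0$. Then $\Gamma>0$ by \eqref{tilt}.

Fix $\eta>0$. By (P2) and a union bound, with probability tending to one, the empirical measure of every $\Xn^s$ lies within $W_1$-distance $\eta$ of $\{\KL(\cdot|F)\le\rho_1+\eta\}$. The same holds for every $\Yn^t$ with $(G,\rho_2)$, and for every pair of columns with $(F\times G,\rho_1+\rho_2)$. These statements remain true for some sequence $\eta_n\to0$.

Consider any sequence of bivariate samples satisfying these three constraints. By compactness and lower semicontinuity, every subsequence of their empirical measures has a $W_1$-limit point in $\mathcal Q$. Lemma~\ref{cont} then gives $\limsup\Dcor_n\le\Gamma$. Hence $\MD\le\Gamma+o_P(1)$.

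For the lower bound, let $Q$ attain $\Gamma$, and put $Q^\theta=(1-\theta)Q+\theta(F\times G)$ for $0<\theta<1$. By convexity, $Q^\theta$ satisfies each constraint defining $\mathcal Q$ strictly when its right side is positive. When $\rho_1=0$ or $\rho_2=0$, the corresponding marginal equals $F$ or $G$. So Lemma~\ref{cover} gives $\MD\ge\Dcor(Q^\theta)-o_P(1)$. Let $\theta\to0$ and use Lemma~\ref{cont}. \qed

\subsection{Proof of Theorem~\ref{thm3}}
The assumptions imply $T(u)\asymp u^{-a}$ and $S(u)\asymp u^{-b}$. To each triple $(s,t,\{i,j\})$ attach
\[
U=\frac{\sqrt8K_{ij}}{n\sigma_X},\qquad V=\frac{\sqrt8L_{ij}}{n\sigma_Y},\qquad h=\frac{UV}{\sqrt{(1+U^2)(1+V^2)}}\le\min(U,V).
\]
Let $Z_r$ count the triples with $h>r$. The variables $U,V$ are independent, with
\[
\PP(U^{-2}<v)\sim c_1(8/\sigma_X^2)^an^{-2a}v^a,\qquad\PP(V^{-2}<w)\sim c_2(8/\sigma_Y^2)^bn^{-2b}w^b.
\]
The region of integration in $J(r)$ is bounded and has a null boundary. Hence $\EE Z_r\to J(r)$.

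Apply (P3), calling two triples neighbors when they share a column and a row. Then $b_1=O((p+q)/(npq))\to0$. The event $h>r$ forces all four entries involved to exceed a fixed multiple of $n$ in absolute value. So neighbors with $s=s'$ and $t\ne t'$ contribute to $b_2$ at most a constant times
\[
pq^2(n^{2-2a}+n^{3-3a})n^{-4b}=O(n^{2a-2}/p)\to0.
\]
The symmetric case contributes $O(n^{2b-2}/q)$, and neighbors sharing both columns contribute $O(pq\,n^{3-3a-3b})$. Both tend to zero. Therefore $\PP(Z_r=0)\to e^{-J(r)}$.

It remains to compare $\MD$ with the largest $h$. Call a triple \emph{marked} if its four entries exceed $\eps n/2$ in absolute value. Choose $\eps$ so small that $28C_0\eps<r$ and that $h>r$ implies marking. The proof of Corollary~\ref{cor1}(d) gives $\Lambda_n(\eps)=O(1)$, and $\min(p,q)\to\infty$. By \eqref{small}, with probability tending to one, every pair with $\Dcor_n>r$ belongs to a marked triple.

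Condition on a given triple being marked. The other $n-2$ rows remain i.i.d. Let $K^0,L^0$ be the kernel matrices obtained by replacing rows $i,j$ of the sample with fresh draws. Let $E$ have ones at $(i,j)$ and $(j,i)$, and zeros elsewhere. Finite means give $\max_{l\ne i,j}|x_l|=o_P(n)$, so
\[
\|K-K^0-K_{ij}E\|^2\le4\sum_{l\ne i,j}x_l^2+O_P(1)=o_P(n^2),
\]
and similarly for $L$.

Put $A_1=2\Pi K^0/(n\sigma_X)$, $A_2=2\Pi L^0/(n\sigma_Y)$ and $A_3=\Pi E/\sqrt2$. Their Gram matrix tends to the identity in probability. For $A_1,A_2$ this is the law of large numbers for U-statistics. For the entries involving $A_3$, use $K^0_{ij},L^0_{ij}=O_P(1)$, together with $\|K^0\|,\|L^0\|=O_P(n)$ and $\|E-\Pi E\|=O(n^{-1/2})$ from \eqref{norm} and \eqref{block}. Since
\[
\frac{2\Pi K}{n\sigma_X}=A_1+UA_3+o_P(1),\qquad\frac{2\Pi L}{n\sigma_Y}=A_2+VA_3+o_P(1),
\]
we obtain $\Dcor_n=h+o_P(1)$, uniformly in the values of $U,V$.

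The expected number of marked triples is $O(1)$, so this approximation holds for all of them simultaneously. Hence, for small $\eta>0$,
\[
\PP(Z_{r-\eta}=0)-o(1)\le\PP(\MD\le r)\le\PP(Z_{r+\eta}=0)+o(1).
\]
Let $\eta\to0$ and use the continuity of $J$. \qed

\subsection{Proof of Theorem~\ref{thm4}}
Let $\psi(y)=\sqrt{2/\sigma_Y}\,(1\{y\le\cdot\}-G(\cdot))\in L^2(\mathbb R)$. Put $\psi_i=\psi(y_i)$, and $B_{ij}=\ip{\psi_i}{\psi_j}$ for $i\ne j$. The $\psi_i$ are centered and lie in a fixed compact set, and $\Pi\tilde D^t=-\sigma_Y\Pi B$.

By definition, $\omega$ is the smallest constant with $\|\int\psi\,dG'\|^2\le2\omega\KL(G'|G)$ for all $G'$. As in \cite{BG}, the variational formula for entropy gives, for every $h\in L^2(\mathbb R)$,
\begin{equation}\label{subg}
\log\EE e^{\ip h{\psi_1}}=\sup_{G'}\Big\{\Big\langle h,\int\psi\,dG'\Big\rangle-\KL(G'|G)\Big\}\le\omega\|h\|^2/2.
\end{equation}

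\noindent\emph{Part (a).} Fix $\gamma\in(0,1/2)$. By (P1), all $q$ columns satisfy $\|\Pi B\|\ge(1-\gamma)n$, except with probability $Cq\,e^{-cn}$. Condition on $\Xn^s$. If $\Pi K=0$, the statistic is zero. Otherwise put $A=\Pi K/\|\Pi K\|$, so that $\Dcor_n=\ip AB/\|\Pi B\|$. It remains to bound $\ip AB$.

In (P4), if $\|\xi_i\|\le\beta$, then multiplying a matrix entrywise by $\ip{\xi_i}{\xi_j'}$ increases its Frobenius and operator norms by a factor of at most $\beta^2$. For the operator norm, this follows by tensoring the matrix with the identity of the Hilbert space. So (P4) and Markov's inequality give, for any symmetric $A'$ with zero diagonal and any $z\ge2$,
\begin{equation}\label{hw}
\PP\Big(\sum_{i\ne j}A'_{ij}\ip{\xi_i}{\xi_j}>C\beta^2(\sqrt z\|A'\|+z\|A'\|_{\rm op})\Big)\le e^{-z}.
\end{equation}

By compactness, write $\psi_i=\psi_i'+\psi_i''$, where $\psi_i'$ is the orthogonal projection onto a fixed subspace of finite dimension $d$, and $\|\psi_i''\|^2\le\gamma$. By \eqref{hw}, the $\psi_i''$ contribute at most $C\gamma z$ to $\ip AB$, except with probability $e^{-z}$.

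For the $\psi_i'$, split $A=A^++A^-+A^0$ according to whether its eigenvalues are above $\gamma$, below $-\gamma$, or in between. The contribution of $A^-$ is nonpositive. Since $A$ has zero diagonal and $\|A\|=1$, we have $\sum_i|A^0_{ii}|\le\operatorname{tr}(A^+-A^-)\le1/\gamma$. The off-diagonal part of $A^0$ has operator norm at most $2\gamma$. By \eqref{hw}, $A^0$ thus contributes at most $C(1/\gamma+\sqrt z+\gamma z)$, except with probability $e^{-z}$. Here $C$ depends only on $G$.

The matrix $A^+$ has at most $\gamma^{-2}$ nonzero eigenvalues, all at most $1$, with orthonormal eigenvectors $v_l$. Its contribution is therefore at most $\|W\|^2$, where $W=(\sum_iv_{li}\psi_i')_l$ has dimension at most $d\gamma^{-2}$. By \eqref{subg} and orthonormality, $\EE e^{\ip hW}\le e^{\omega\|h\|^2/2}$. Integrating $h$ against a Gaussian law gives
\[
\EE\exp\Big(\frac{\|W\|^2}{2(1+\gamma)\omega}\Big)\le(1+1/\gamma)^{d/(2\gamma^2)}=:C_\gamma.
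\]
Altogether, except with probability $(C_\gamma+2)e^{-z}$,
\[
\ip AB\le2(1+\gamma)\omega z+C(1/\gamma+\sqrt z+\gamma z).
\]
Choose $\gamma$ small and then $z_0$ large, so that the right side is at most $2(1-\gamma)(1+\eta)\omega z$ for $z\ge z_0$. A union bound over the pairs proves the inequality, and the case $z<z_0$ is absorbed into the constant. For the test, take $(1+\eta)^2\omega<1$ and $z=(1+\eta)\log(pq)$.

\smallskip\noindent\emph{Part (b).} We may assume $\omega'>0$. Choose $G'$ and $\kappa>\KL(G'|G)$ with $\|\int\psi\,dG'\|^2>2\omega'\kappa$. Fix a large integer $k$, and let $p=\lceil e^{k\kappa}\rceil$. Let the $X^s$ be Bernoulli$(k/n)$ variables, independent of each other and of $Y$.

As $n\to\infty$, the sets $I_s=\{i:x_i^s=1\}$ are disjoint with probability tending to one, and their sizes converge to independent Poisson$(k)$ variables. If $|I_s|=k$, then $\|\Pi K\|^2\to k(k-1)$ by \eqref{block}. Moreover, $\|\Pi B\|/n\to1$ and $\max_{i\ne j}|(\Pi B-B)_{ij}|\to0$ in probability, the latter because $n^{-1}\sum_i\psi_i\to0$. For such a column,
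\[
n\,\Dcor_n=\frac{\|\sum_{i\in I_s}\psi_i\|^2-\sum_{i\in I_s}\|\psi_i\|^2}{\sqrt{k(k-1)}}+o_P(1).
\]
If these $k$ responses were drawn from $G'$, the fraction would exceed $2\omega'\log p+1$ with probability tending to one as $k\to\infty$. By a change of measure, under $G$ it does so with probability at least $e^{-k\KL(G'|G)-o(k)}$.

A Poisson$(k)$ variable equals $k$ with probability $e^{-o(k)}$, and disjoint sets carry independent responses. Hence
\[
\limsup_{n\to\infty}\PP(n\,\MD\le2\omega'\log p)\le\exp\big(-p\,e^{-k\KL(G'|G)-o(k)}\big),
\]
which tends to zero as $k\to\infty$. Let $k$ grow sufficiently slowly with $n$. For the test, take $1<\omega'<\omega$. \qed

\end{document}
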